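# Stochastic Stability and $H_2$-Norms of CSVIU Systems: A Short Proof by Coupling, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short proof of the detectability theorem of do Val and Campos for uncontrolled discrete-time CSVIU systems with i.i.d. noise of finite variance. For every $\alpha\ge0$, such a system is $\alpha$-stochastically stable exactly when it is detectable and a perturbed Lyapunov equation has a positive semidefinite solution. The extra spectral hypothesis of the original theorem is not needed. The proof rests on the Perron–Frobenius theorem and on one inequality between trajectories driven by the same noise. For $\alpha=1$, the same two conditions make second moments converge geometrically, which gives stability in the Cesàro sense and the vanishing discount limit without Tauberian theorems. Four clauses of the original detectability and long-run theorems are false as stated, including the formula for the average power and the converse for Cesàro stability. Each is refuted by an example and replaced by a proved statement.

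## 1. Introduction

A linear model is usually reliable near one operating point and less so away from it. CSVIU models (Control and State Variation Increase Uncertainty) express this through a noise whose intensity depends on the displacement from that point [5, 9]. Without control, the system is

$$
\Theta:\quad x_{k+1}=F_k(x_k),\quad y_k=Cx_k,\qquad
F_k(x):=Ax+\bigl(\sigma_x+\bar\sigma_x\operatorname{diag}(|x|)\bigr)\varepsilon_k+\sigma\omega_k .
$$

Here $A,\sigma_x,\bar\sigma_x\in\mathbb R^{n\times n}$, $\sigma\in\mathbb R^{n\times r}$, $C\in\mathbb R^{p\times n}$, and $|x|$ is the vector of absolute values of the entries of $x$. The pairs $(\omega_k,\varepsilon_k)$ are i.i.d. with zero mean and identity covariance, and $x_0$ is deterministic.

For $Q\succeq0$ and $\alpha\geq0$, energy and power are measured by

$$
\mathcal E^{\kappa,\alpha}_{2,Q}:=\sum_{k=0}^{\kappa}\alpha^kE[x_k^\top Qx_k],\qquad
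\mathcal P_{2,Q}:=\lim_{\kappa\to\infty}\frac1\kappa\sum_{k=0}^{\kappa-1}E[x_k^\top Qx_k].
$$

The parameter $\alpha$ is a discount if $\alpha<1$ and a counter-discount otherwise.

**Stochastic Stability.** We use the two notions of do Val and Campos [4].

**Definition 1.1.** System $\Theta$ is *$\alpha$-stochastically stable* in either of the following cases.

i) $0\le\alpha<1$, and $\mathcal E^{\infty,\alpha}_{2,I}<\infty$ for every $x_0$.

ii) $\alpha\ge1$, and there are constants $c_0,c_1,c_2$ and vectors $\xi_\kappa$ with $\|\xi_\kappa\|\le c_2$ such that
$$\mathcal E^{\kappa,\alpha}_{2,I}\le c_0\|x_0-\xi_\kappa\|^2+c_1\kappa\alpha^\kappa\quad\text{for all }x_0\text{ and all }\kappa\ge1 .$$

**Definition 1.2.** System $\Theta$ is *stochastically stable* if $\mathcal P_{2,I}$ exists for every $x_0$ and is bounded by a constant independent of $x_0$.

Two theorems of [4] relate these notions to the Lyapunov equation (2.1) below. We write $r_\sigma$ for the spectral radius.

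- The *detectability theorem* [4, Theorem 2.5] assumes a solution $L\succeq0$ for $Q=C^\top C$, and also $r_\sigma(\alpha A)<1$ when $\alpha\ge1$. It asserts that a detectable system is $\alpha$-stochastically stable, and stochastically stable if $\alpha=1$. It also asserts the converses.
- The *long-run theorem* [4, Theorem 3.6] assumes $\alpha=1$, detectability and $r_\sigma(A)<1$. It asserts that solvability is equivalent to stochastic stability with power $\varpi(L)$, a linear function of $L$ defined in Section 2. It also recovers this value as $\alpha\to1$ from either side.

Theorem 2.5 below proves the direct assertions of the first theorem with no hypothesis on $r_\sigma(\alpha A)$. It also shows that $\alpha$-stochastic stability implies both detectability and solvability. Theorem 3.1 is the corrected form of the second theorem. The originals, in the June 2021 version considered here, cannot be proved word for word, because four clauses fail.

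1. For $\alpha>1$, $\alpha$-stochastic stability does not imply $r_\sigma(\alpha A)<1$ (Remark 2.6). It does imply $r_\sigma(\sqrt\alpha A)<1$.
2. The converse for Definition 1.2 is false (Remark 2.7). It holds if the operator $\mathcal L$ in (2.1) has spectral radius different from one, or under the sign condition (2.5).
3. The power is $\varpi(L)$ plus a term linear in $\lim_k E|x_k|$, which need not vanish (Remark 3.2).
4. The series in the vanishing discount limit can diverge for all $\alpha>1$ (Remark 3.3). Under detectability and solvability the limit exists from the left, and from both sides once the series is centered at the true power.

The only earlier argument we know is that of [4]. It represents the energy by three backward recursions involving the random signs of the state, and imports a stability theorem and a detectability lemma from [7]. The long-run part adds three lemmas and two Tauberian theorems.

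Here we subtract two trajectories driven by the same noise. The additive noise cancels, and the absolute value is removed by $\bigl||a|-|b|\bigr|\le|a-b|$. The resulting inequality gives sufficiency and the long-run limits by summing geometric series. Its equality case gives necessity.

The tools are classical. Comparing trajectories under common noise is the basic method for iterated random functions [3, 10]; see [8] for mean-square contraction in control. The eigenvector argument for detectability is that of the stochastic Hautus test [2, 6], and is written out in full. The contribution is to observe that, for CSVIU systems, the comparison is governed by the same operator as the Lyapunov equation and is sharp.

Section 2 proves the comparison and the detectability theorem. Section 3 treats the long run and the $H_2$-norms, and Section 4 concludes.

## 2. Energy Estimates and Stability

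Let $\mathbb S^n$ be the space of real symmetric matrices, with inner product $\operatorname{tr}(UV)$, and let $\operatorname{Diag}(U)$ be the diagonal part of $U$. For $U\succeq0$ and a square-integrable random vector $\zeta$, put

$$\|x\|_U^2:=x^\top Ux,\qquad N_U(\zeta):=\bigl(E\|\zeta\|_U^2\bigr)^{1/2},\qquad N:=N_I .$$

Each $N_U$ is a seminorm. Following [4], define on $\mathbb S^n$

$$
\mathcal Z(U):=\operatorname{Diag}(\bar\sigma_x^\top U\bar\sigma_x),\qquad
\mathcal L(U):=A^\top UA+\mathcal Z(U),\qquad
\varpi(U):=\operatorname{tr}\bigl(U(\sigma\sigma^\top+\sigma_x\sigma_x^\top)\bigr),
$$

and let $\mathcal W_d(U)\in\mathbb R^n$ be the diagonal of $\bar\sigma_x^\top U\sigma_x+\sigma_x^\top U\bar\sigma_x$. The perturbed Lyapunov equation is

$$U-\alpha\mathcal L(U)=Q.\tag{2.1}$$

Throughout, $\lambda:=r_\sigma(\mathcal L)$ and $\mathcal L^k$ is the $k$th iterate of $\mathcal L$. Besides the spectral radius formula, the only outside result used is the Perron–Frobenius theorem for cones [1, Chapter 1, Theorem 3.2]:

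**(PF)** *If a linear map $\mathcal T$ of $\mathbb S^n$ preserves positive semidefiniteness, then $\mathcal T(U)=r_\sigma(\mathcal T)U$ for some nonzero $U\succeq0$.*

**Lemma 2.1.** *Let $U\succeq0$, and let the pair $(\zeta,\eta)$ be square integrable and independent of $(\omega_k,\varepsilon_k)$. Then*

$$N_U\bigl(F_k(\zeta)-F_k(\eta)\bigr)\le N_{\mathcal L(U)}(\zeta-\eta),\quad\text{with equality if }\eta=0,\tag{2.2}$$

$$E\|F_k(\zeta)\|_U^2=E\|\zeta\|^2_{\mathcal L(U)}+\langle\mathcal W_d(U),E|\zeta|\rangle+\varpi(U).\tag{2.3}$$

*Proof.* By conditioning, we may take $\zeta$ and $\eta$ deterministic. For a vector $a$ and matrices $M,M'$,

$$E\|a+M\varepsilon_k+M'\omega_k\|_U^2=\|a\|_U^2+\operatorname{tr}(M^\top UM)+\operatorname{tr}(M'^\top UM').$$

Applied to $F_k(\zeta)$, this is (2.3). Applied to the difference, it gives

$$E\|F_k(\zeta)-F_k(\eta)\|_U^2=\|A(\zeta-\eta)\|_U^2+\sum_i\mathcal Z(U)_{ii}\bigl(|\zeta_i|-|\eta_i|\bigr)^2 .$$

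Now $\mathcal Z(U)_{ii}\ge0$ and $(|\zeta_i|-|\eta_i|)^2\le(\zeta_i-\eta_i)^2$, with equality if $\eta_i=0$. ∎

Let $z_k$ be the trajectory with $z_0=0$, driven by the same noise as $x_k$. We compare it with $x_k$ and with its own time shift.

**Lemma 2.2.** *Let $\theta>\sqrt\lambda$, and let $q(\zeta)$ denote either $N_Q(\zeta)$ for some $Q\succeq0$, or $E|\zeta_i|$ for some $i$. There is a constant $c$ such that, for all $k$ and $x_0$,*

$$|q(x_k)-q(z_k)|\le c\,\theta^k\|x_0\|,\qquad |q(z_{k+1})-q(z_k)|\le c\,\theta^k.\tag{2.4}$$

*In particular, if $\sqrt\lambda<\theta<1$, then $q(x_k)$ converges with error $O(\theta^k)$ to a limit independent of $x_0$.*

*Proof.* By the spectral radius formula, $\mathcal L^k(I)\preceq b^2\theta^{2k}I$ for some $b>0$ and all $k$. Put $\tilde z_k:=F_k\circ\dots\circ F_1(0)$, with $\tilde z_0=0$. This vector has the law of $z_k$, while $z_{k+1}=F_k\circ\dots\circ F_1(z_1)$. Applying (2.2) $k$ times gives

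$$N(x_k-z_k)\le N_{\mathcal L^k(I)}(x_0)\le b\theta^k\|x_0\|,\qquad
N(z_{k+1}-\tilde z_k)\le N_{\mathcal L^k(I)}(z_1)\le b\theta^kN(z_1).$$

The seminorm $q$ is bounded by a multiple of $N$, and $q(\tilde z_k)=q(z_k)$. So (2.4) follows from the triangle inequality. If $\theta<1$, the increments of $q(z_k)$ are geometrically summable, which gives the last assertion. ∎

### 2.1. Stochastic Stability

The number $\lambda$ decides both notions of stability, except for the case $\lambda=1$ of Definition 1.2. Only for that case do we use the condition

$$\mathcal W_d(U)\text{ has nonnegative entries for every }U\succeq0.\tag{2.5}$$

It holds, for example, if $\sigma_x$ and $\bar\sigma_x$ are nonnegative diagonal matrices, or if one of them is zero.

**Proposition 2.3.**

*i) For each $\alpha\ge0$, $\Theta$ is $\alpha$-stochastically stable if and only if $\alpha\lambda<1$.*

*ii) If $\lambda<1$, then $\Theta$ is stochastically stable. The converse holds provided that $\lambda\ne1$ or that (2.5) holds.*

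*Proof.* [*Sufficiency*]. Let $\alpha\lambda<1$, and choose $\theta>\sqrt\lambda$ with $\alpha\theta^2<1$. By (2.4) with $q=N$,

$$N(x_k)\le c\,\theta^k\|x_0\|+c\sum_{j=0}^{k-1}\theta^j .$$

If $\alpha<1$, we can take $\theta>1$. Then $N(x_k)=O(\theta^k)$, so $\sum_k\alpha^kN(x_k)^2<\infty$.

If $\alpha\ge1$, then $\theta<1$. Squaring and summing, with $\sum_{k=0}^\kappa\alpha^k\le2\kappa\alpha^\kappa$, we get

$$\mathcal E^{\kappa,\alpha}_{2,I}\le\frac{2c^2}{1-\alpha\theta^2}\|x_0\|^2+\frac{4c^2}{(1-\theta)^2}\,\kappa\alpha^\kappa .$$

This is Definition 1.1(ii) with $\xi_\kappa=0$.

If $\lambda<1$, Lemma 2.2 shows that $E\|x_k\|^2$ has a limit independent of $x_0$. Its Cesàro means have the same limit, so $\Theta$ is stochastically stable.

[*Necessity*]. We may assume $\lambda>0$. By (PF), take $U\succeq0$ with $\mathcal L(U)=\lambda U$, scaled so that its largest eigenvalue is one. Let $e$ be a corresponding unit eigenvector, and start from $x_0=te$ with $t>0$. The equality case of (2.2) gives

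$$N_U(x_{k+1})\ge N_U\bigl(F_k(x_k)-F_k(0)\bigr)-N_U\bigl(F_k(0)\bigr)=\sqrt\lambda\,N_U(x_k)-\sqrt{\varpi(U)} .$$

By induction,

$$N(x_k)\ge N_U(x_k)\ge\lambda^{k/2}(t-s_k),\qquad s_k:=\sqrt{\varpi(U)}\sum_{j=1}^k\lambda^{-j/2}.\tag{2.6}$$

Three cases cover all the claims.

- Let $\lambda>1$. Then $s_k$ is bounded, and $t=1+\sup_ks_k$ gives $E\|x_k\|^2\ge\lambda^k$. This excludes stochastic stability. It also excludes $\alpha$-stochastic stability when $\alpha<1$ and $\alpha\lambda\ge1$.
- Let $\alpha\ge1$ and $\alpha\lambda\ge1$. For fixed $\kappa$, (2.6) gives $\liminf_{t\to\infty}t^{-2}\mathcal E^{\kappa,\alpha}_{2,I}\ge\kappa+1$. Definition 1.1(ii) would force $\kappa+1\le c_0$ for every $\kappa$, even if $\xi_\kappa$ were allowed to depend on $x_0$.
- Let $\lambda=1$ and assume (2.5). By (2.3), $E\|x_k\|_U^2$ is nondecreasing, so $E\|x_k\|^2\ge t^2$ for all $k$. Since $t$ is arbitrary, $\Theta$ is not stochastically stable. ∎

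### 2.2. Stochastic Detectability

**Definition 2.4.** System $\Theta$ is *$(C,\alpha\mathcal L)$-detectable* if $r_\sigma(\alpha\mathcal L_G)<1$ for some $G\in\mathbb R^{n\times p}$, where

$$\mathcal L_G(U):=(A+GC)^\top U(A+GC)+\mathcal Z(U).$$

In the terminology of [4, 7], this says that $\sqrt\alpha(A+GC)$ is $d$-stable relative to $\alpha\mathcal Z$.

**Theorem 2.5.** *For every $\alpha\ge0$, the following are equivalent.*

*i) $\Theta$ is $(C,\alpha\mathcal L)$-detectable, and (2.1) with $Q=C^\top C$ has a solution $L\succeq0$.*

*ii) $\alpha\lambda<1$.*

*iii) $\Theta$ is $\alpha$-stochastically stable.*

*If they hold, then $L$ is unique and $r_\sigma(\sqrt\alpha A)<1$. If also $\alpha\ge1$, then $\Theta$ is stochastically stable. Conversely, stochastic stability implies (i)–(iii) for $\alpha=1$, provided that $\lambda\ne1$ or that (2.5) holds.*

*Proof.* Assume (i), and suppose that $\alpha\lambda\ge1$. The adjoint

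$$\mathcal L^*(X)=AXA^\top+\bar\sigma_x\operatorname{Diag}(X)\bar\sigma_x^\top$$

preserves positive semidefiniteness. By (PF), $\mathcal L^*(X)=\lambda X$ for some nonzero $X\succeq0$. Pairing (2.1) with $X$ gives

$$\operatorname{tr}(CXC^\top)=(1-\alpha\lambda)\operatorname{tr}(LX)\le0 .$$

Hence $CX=0$, and so $\mathcal L_G^*(X)=\mathcal L^*(X)=\lambda X$ for every $G$. This contradicts detectability, and proves (ii).

Assume (ii). Then $G=0$ gives detectability, and $L=\sum_k\alpha^k\mathcal L^k(C^\top C)\succeq0$ is the unique solution of (2.1). This proves (i). Moreover, $(A^k)^\top A^k\preceq\mathcal L^k(I)$ for all $k$, so $\alpha\,r_\sigma(A)^2\le\alpha\lambda<1$.

The remaining assertions follow from Proposition 2.3. ∎

**Remark 2.6.** The condition $r_\sigma(\alpha A)<1$ is presented as necessary in [4, Theorem 2.5 and Corollary 2.6(i)]. For $\alpha=1$ it does follow from (i)–(iii). For $\alpha>1$ it does not: with $n=1$, $A=\frac12$, $\bar\sigma_x=0$ and $\alpha=3$, we have $\alpha\lambda=\frac34$ but $\alpha A=\frac32$.

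**Remark 2.7.** The last proviso of Theorem 2.5 cannot be dropped. Let the entries of $\varepsilon_k$ be independent fair signs, and take

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad\bar\sigma_x=-\sigma_x=A^\top,\qquad\sigma=0 .$$

For $x_k=(u_k,v_k)^\top$, this gives $|u_{k+1}|=|v_k|$ and $|v_{k+1}|=\bigl||u_k|-1\bigr|$. The map $t\mapsto|t-1|$ brings every $t\ge0$ into $[0,1]$ in finitely many steps, and is an involution there. Thus $\|x_k\|^2$ is deterministic, eventually periodic and eventually at most $2$. So $\Theta$ is stochastically stable, and $r_\sigma(A)=0$.

Here $\mathcal Z(U)=\operatorname{diag}(U_{22},0)$ and $\mathcal L(U)=\operatorname{diag}(U_{22},U_{11})$, so $\lambda=1$. Let $\alpha=1$.

- For $C=I$, the system is detectable, since $G=-A$ gives the nilpotent operator $\mathcal L_G=\mathcal Z$. But $U-\mathcal L(U)=I$ has no solution, because its left side has trace zero.
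- For $C=0$, the equation has the solution $L=0$, but the system is not detectable.

## 3. Abel and Cesàro Means in the Long Run

Lemma 2.2 gives convergence of the moments themselves, so their Abel and Cesàro means can be found directly. When $\alpha\lambda<1$, write $L_\alpha:=(I-\alpha\mathcal L)^{-1}(Q)$.

**Theorem 3.1.** *Let $Q\succeq0$, and let $\Theta$ be $(Q^{1/2},\mathcal L)$-detectable. If $U-\mathcal L(U)=Q$ has a solution $L\succeq0$, then the following hold for every $x_0$.*

*i) $\Theta$ is stochastically stable, $\mu:=\lim_kE|x_k|$ exists and is independent of $x_0$, and*

$$\mathcal P_{2,Q}=\lim_{k\to\infty}E\|x_k\|_Q^2=\varpi(L)+\langle\mathcal W_d(L),\mu\rangle.\tag{3.1}$$

*ii) The Abel and Cesàro limits agree:*

$$
\lim_{\alpha\uparrow1}(1-\alpha)\sum_{k=0}^\infty\alpha^k\bigl(E\|x_k\|_Q^2-\alpha\varpi(L_\alpha)\bigr)
=\lim_{\kappa\to\infty}\frac1\kappa\sum_{k=0}^{\kappa-1}\bigl(E\|x_k\|_Q^2-\varpi(L)\bigr)
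=\mathcal P_{2,Q}-\varpi(L).\tag{3.2}
$$

*iii) The series $h(\alpha):=\sum_{k\ge0}\alpha^k\bigl(E\|x_k\|_Q^2-\mathcal P_{2,Q}\bigr)$ converges absolutely whenever $\alpha\sqrt\lambda<1$, and $(1-\alpha)h(\alpha)\to0$ as $\alpha\to1$ from either side.*

*Conversely, stochastic stability implies that a solution $L\succeq0$ exists, provided that $\lambda\ne1$ or that (2.5) holds.*

*Proof.* Theorem 2.5 with $C=Q^{1/2}$ gives the converse. It also shows that a solution $L\succeq0$ implies $\lambda<1$ and stochastic stability. By (2.3) and $\mathcal L(L)=L-Q$,

$$E\|x_k\|_Q^2=E\|x_k\|_L^2-E\|x_{k+1}\|_L^2+\varpi(L)+\langle\mathcal W_d(L),E|x_k|\rangle .$$

By Lemma 2.2, every term has a limit independent of $x_0$. The first two terms on the right cancel in the limit, which proves (i).

The same lemma gives $E\|x_k\|_Q^2-\mathcal P_{2,Q}=O(\theta^k)$ for each $\theta\in(\sqrt\lambda,1)$. So the power series $h$ converges absolutely for $\alpha\sqrt\lambda<1$ and is continuous at $1$, which proves (iii).

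For $\alpha<1$, the expression under the first limit in (3.2) equals

$$(1-\alpha)h(\alpha)+\mathcal P_{2,Q}-\alpha\varpi(L_\alpha).$$

Since $I-\mathcal L$ is invertible, $L_\alpha\to L$ as $\alpha\to1$, and (ii) follows. ∎

**Remark 3.2.** In [4, Theorem 3.6], the common value in (3.2) is said to be zero. By (3.1), this is correct exactly when $\langle\mathcal W_d(L),\mu\rangle=0$, for instance when $\sigma_x=0$ or $\bar\sigma_x=0$. It fails for the scalar system

$$x_{k+1}=\bigl(1+\tfrac12|x_k|\bigr)\varepsilon_k,\qquad Q=1,$$

a threshold ARCH model of the kind studied in [11]. Here $A=0$, $\lambda=\frac14$ and $L=\varpi(L)=\mathcal W_d(L)=\frac43$, so all the hypotheses of [4] hold. But for fair signs $\varepsilon_k$ we have $|x_{k+1}|=1+\frac12|x_k|$. Hence $|x_k|\to2$, and the power is $4$.

For general noise, put $\gamma:=E|\varepsilon_k|\in(0,1]$. Then $\mu=\gamma(1+\mu/2)$, and (3.1) gives

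$$\mathcal P_{2,Q}=\frac43\cdot\frac{2+\gamma}{2-\gamma}>\varpi(L).$$

So the power depends on the law of the noise, and no formula in the system matrices alone can give it.

The discrepancy arises in the proof of [4, Lemma 2.1]. There, the product of $\operatorname{sign}(x_{k+1})$ with the noise increment is treated as having zero conditional mean. In this example that product is $|x_{k+1}|$.

**Remark 3.3.** The first limit in (3.2) cannot in general be taken from the right. For the scalar system $x_{k+1}=\omega_k$ with $Q=1$, we have $L_\alpha=\varpi(L_\alpha)=1$. The terms of the series are $\alpha^k(1-\alpha)$ for $k\ge1$, so it diverges for every $\alpha>1$. Theorem 3.1(iii) is the two-sided replacement.

### 3.1. Output Energy and the $H_2$-Norms

**Corollary 3.4.** *Let $0\le\alpha\le1$ and $Q=C^\top C$. Suppose that $\Theta$ is $(C,\alpha\mathcal L)$-detectable and that $L\succeq0$ solves (2.1). If $\alpha=1$, the output power is given by (3.1). If $\alpha<1$, then*

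$$\sum_{k=0}^\infty\alpha^kE\|y_k\|^2=\|x_0\|_L^2+\frac{\alpha}{1-\alpha}\varpi(L)+\sum_{k=0}^\infty\alpha^{k+1}\langle\mathcal W_d(L),E|x_k|\rangle .$$

*Proof.* By Theorem 2.5, $\alpha\lambda<1$. For $\alpha=1$, Theorem 3.1 therefore applies, with $G=0$. For $\alpha<1$, take $U=L$ and $\zeta=x_k$ in (2.3), multiply by $\alpha^{k+1}$, and use $\alpha\mathcal L(L)=L-Q$. The sum over $k$ telescopes. All the series converge absolutely, because $\sum_k\alpha^k(1+E\|x_k\|^2)<\infty$. ∎

Setting $x_0=0$ gives the discounted $H_2$-norm as defined in [4].

## 4. Conclusion

The operator $\mathcal L$ bounds the mean-square distance between two CSVIU trajectories with common noise, and the one-step bound is attained when one of them starts at the origin. This identifies $\alpha$-stochastic stability with $\alpha\,r_\sigma(\mathcal L)<1$ for every $\alpha\ge0$, and the detectability theorem follows from one trace identity. When $r_\sigma(\mathcal L)<1$, the same bound gives geometric convergence of second moments, and hence the Abel and Cesàro limits. The power is then determined by the Lyapunov solution together with the limiting mean absolute state.
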